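# A Short Proof for Quantitatively Nonblocking Supervisory Control of Discrete-Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Wang, Wang and Cai studied supervisors under which each of several classes of marker states is reached within a prescribed number of steps. Their main result concerns a finite deterministic plant and a regular specification: the supremal controllable and quantitatively completable sublanguage exists, is computable, and yields the maximally permissive supervisor when it is nonempty. We give a short, self-contained proof. One lemma replaces quantitative completability by two local conditions: no counter exceeds its bound, and no string is a dead end while a task is pending. A single state-deletion loop then finds the supremal sublanguage. For a fixed number of classes, the loop runs in time linear in the size of the product of plant, specification and counters, where the original bound is quadratic. We also deduce the correctness of the original iteration and correct an intermediate language formula.

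## 1 Introduction

In the supervisory control theory of discrete-event systems (DES) [1,2], marker states of the plant stand for completed tasks. A nonblocking supervisor keeps some marker state reachable at all times, but sets no limit on how long the plant may take to get there.

Zhang, Wang, Wang and Cai [3] added such limits. They divide the marker states into classes $Q_{m,i}$ and assign a bound $N_i$ to each. From every reachable state of the controlled system, each class must be reachable, and every path to a first arrival in $Q_{m,i}$ must have at most $N_i$ steps. The corresponding language property is *quantitative completability*, and the synthesis problem is the *quantitatively nonblocking supervisory control problem* (QNSCP). For a finite deterministic plant and a regular specification, their main result [3, Section 5] says that the supremal controllable and quantitatively completable sublanguage exists, can be computed, and solves the QNSCP if it is nonempty.

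The proof in [3] establishes closure under unions, derives a language formula for one class, and matches that formula to a counter automaton by two inductions. It then analyzes an iteration over the classes and adds the supremal controllable sublanguage operator to that iteration. A remark in [3, Section 5] outlines a shorter route: form the product of the counter automata and pass it to the multitasking synthesis algorithm of [4]. That route still needs the one-class analysis, together with the correctness theorem of [4]. The timed extension [5] follows the plan of [3].

We prove the result from the definitions, using one lemma (Lemma 4) and one invariant (in Theorem 6). The idea is that *once the counters are bounded, coreachability need not be tested*. A path that avoids a class raises the counter of that class at every step. If the path can always be continued, it must therefore meet the class. So it suffices to delete dead ends and states with an uncontrollable exit. This argument needs no union lemma, language formula, alternation of supremal operators or external synthesis theorem. It also allows the classes to overlap and gives a better running time.

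The tools come from earlier work. First, our counters are those of [3, Algorithm 1], shifted by one outside the class, and their product appears in the remark just mentioned. Counting steps since the last good state is also a standard approach to bounded liveness [6]. Reductions to safety games by counters or timers appear in [7,8], with [7] aimed at permissive strategies. Second, our deletion loop is the usual linear-time solution of a safety game. Its counterpart in supervisory control is the computation of complete and controllable sublanguages [9,10]. What we add is the observation that the QNSCP reduces exactly to this elementary problem, and the proof that results.

Section 2 fixes notation and gives an example, and Section 3 recalls the QNSCP. Section 4 proves the lemma and treats a single class. Section 5 proves the main theorem, and Section 6 concludes. The proof of the main theorem is contained in Sections 4.1 and 5.1. Sections 4.2 and 5.2 recover the algorithms of [3].

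## 2 Preliminaries and Motivating Example

### 2.1 Supervisory Control of DES

The plant is a finite deterministic generator $\mathbf G=(Q,\Sigma,\delta,q_0,Q_m)$ over a nonempty alphabet $\Sigma=\Sigma_c\,\dot\cup\,\Sigma_{uc}$ of controllable and uncontrollable events. The transition function is partial, and $\delta(q,s)!$ means that $\delta(q,s)$ is defined. Put
$$L(\mathbf G)=\{s\in\Sigma^*\mid\delta(q_0,s)!\},\qquad L_m(\mathbf G)=\{s\in L(\mathbf G)\mid\delta(q_0,s)\in Q_m\}.$$
We write $s'\le s$ if $s'$ is a prefix of $s$, and $s'<s$ if it is a proper prefix. The set of prefixes of strings of a language $H$ is $\overline H$. The language $H$ is *closed* if $H=\overline H$, and *controllable* if $\overline H\,\Sigma_{uc}\cap L(\mathbf G)\subseteq\overline H$.

A *supervisory control* $V$ assigns to each $s\in L(\mathbf G)$ a set $V(s)$ with $\Sigma_{uc}\subseteq V(s)\subseteq\Sigma$. The language $L(V/\mathbf G)$ contains the empty string $\epsilon$, and contains $s\sigma$ exactly when $s\in L(V/\mathbf G)$, $\sigma\in V(s)$ and $s\sigma\in L(\mathbf G)$. Given $K\subseteq L_m(\mathbf G)$, the marked behavior is $L_m(V/\mathbf G)=K\cap L(V/\mathbf G)$. The control is *nonblocking* if $\overline{L_m(V/\mathbf G)}=L(V/\mathbf G)$.

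### 2.2 Motivating Example

**Example 1.** A robot starts at a dock (state 0), serves a station (state 1), and may return through a corridor (states 2 and 3). The transitions are
$$0\xrightarrow{a}1,\quad 1\xrightarrow{b}0,\quad 1\xrightarrow{c}2,\quad 2\xrightarrow{e}0,\quad 2\xrightarrow{u}3,\quad 3\xrightarrow{f}0,$$
and only $u$ is uncontrollable. States 0 and 1 are marked. We ask that the dock always be reached within three steps and the station within two.

From state 2, the path $ufa$ takes three steps to reach the station. Disabling $f$ would strand the robot, and $u$ cannot be disabled. Hence $c$ must be disabled. After the missed deadline was found, each inference looked only one transition ahead. We will show that such inferences always suffice. $\diamond$

## 3 Problem Formulation

The following data are fixed from now on:

- the plant $\mathbf G$;
- a regular language $K=E\cap L_m(\mathbf G)$, where $E$ is the specification, and a finite deterministic generator $\mathbf K=(X,\Sigma,\xi,x_0,X_m)$ with $L_m(\mathbf K)=K$;
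- classes $Q_{m,i}\subseteq Q_m$ and positive integers $N_i$, for $i\in\mathcal I=\{1,\dots,r\}$ with $r\ge1$.

In [3] the classes partition $Q_m$. We do not need this assumption. The definitions below are those of [3].

For $H\subseteq K$ and $s\in\overline H$, let
$$H_i=\{w\in H\mid\delta(q_0,w)\in Q_{m,i}\},\qquad M_{H,i}(s)=\{t\in\Sigma^*\mid st\in H_i,\ (\forall t'<t)\ st'\notin H_i\}.$$
Thus $M_{H,i}(s)$ consists of the continuations of $s$ that end at their first visit to $H_i$. Taking $H=K$ defines $K_i$, and $H_i=H\cap K_i$.

**Definition 1.** A language $H\subseteq K$ is *$i$-completable* if, for every $s\in\overline H$, the set $M_{H,i}(s)$ is nonempty and all its members have length at most $N_i$. It is *quantitatively completable* if it is $i$-completable for every $i\in\mathcal I$.

**Definition 2.** A supervisory control $V$ is *quantitatively nonblocking* if it is nonblocking and $L_m(V/\mathbf G)$ is quantitatively completable. A generator with marker classes indexed by $\mathcal I$ is *quantitatively nonblocking* if, for every reachable state and every $i$, some path from that state reaches class $i$, and each such path first meets the class within $N_i$ steps.

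**QNSCP.** *Find a quantitatively nonblocking supervisory control $V$ such that $L_m(V'/\mathbf G)\subseteq L_m(V/\mathbf G)$ for every quantitatively nonblocking supervisory control $V'$.*

The safety requirement $L_m(V/\mathbf G)\subseteq K$ of [3] holds by the definition of marked behavior.

## 4 Quantitative Completability as a Local Property

### 4.1 Counters and Dead Ends

For $s\in\Sigma^*$, let $d_i(s)$ be the number of consecutive prefixes of $s$ outside $K_i$, counted backwards from $s$ itself:
$$d_i(s)=\begin{cases}0,& s\in K_i,\\ 1,& s=\epsilon\notin K_i,\\ d_i(s')+1,& s=s'\sigma\notin K_i,\ \sigma\in\Sigma.\end{cases}\tag{1}$$
These counters always refer to the fixed language $K$, whichever sublanguage is under discussion.

**Definition 3.** A closed language $L$ is *$i$-timely* if every $s\in L$ satisfies

- (a) $d_i(s)\le N_i$;
- (b) if $d_i(s)>0$, then $s\sigma\in L$ for some $\sigma\in\Sigma$.

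These two conditions capture Definition 1.

**Lemma 4.** *Let $i\in\mathcal I$.*

*(i) If $H\subseteq K$ is $i$-completable, then $\overline H$ is $i$-timely.*

*(ii) If a closed language $L$ is $i$-timely, then $H=K\cap L$ is $i$-completable and $\overline H=L$.*

*Proof:* (i) Let $s\in\overline H$. We may assume $d_i(s)>0$, so that $s\notin H_i$. Choose $t\in M_{H,i}(s)$. Then $t\ne\epsilon$, and its first event gives (b). Write $s=uv$ with $|v|=d_i(s)-1$. By (1), no string $uv'$ with $v'\le v$ lies in $K_i$, so none lies in $H_i$. Hence $vt\in M_{H,i}(u)$, and $d_i(s)\le|vt|\le N_i$. This is (a).

(ii) Here $H_i=K_i\cap L$. Start from any $s\in L$, and use (b) to append events within $L$ for as long as the current string is outside $K_i$. Each step either enters $K_i$ or raises $d_i$ by one. By (a) the process stops, so $M_{H,i}(s)\neq\emptyset$. In particular $L\subseteq\overline H$, and $\overline H\subseteq L$ because $L$ is closed.

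Now let $t\sigma$ be a nonempty member of $M_{H,i}(s)$, with $\sigma\in\Sigma$. The $|t|+1$ strings $st'$ with $t'\le t$ lie in $L\setminus H_i$, hence outside $K_i$. Therefore $|t\sigma|\le d_i(st)\le N_i$. $\blacksquare$

### 4.2 The Supremal Sublanguage for One Class

Define the closed language
$$D_i=\{s\in\Sigma^*\mid(\forall s'\le s)\ d_i(s')\le N_i\}.$$

**Proposition 5.** *The largest $i$-completable sublanguage of $K$ exists and equals*
$$\Phi_i(K):=K\cap\overline{K_i\cap D_i}.\tag{2}$$

*Proof:* The language $\overline{K_i\cap D_i}$ lies in $D_i$, and each of its strings extends within it to a string of $K_i$. So it is $i$-timely, and $\Phi_i(K)$ is $i$-completable by Lemma 4(ii). Conversely, let $H\subseteq K$ be $i$-completable. Then $H\subseteq\overline{H_i}$, and $H_i\subseteq K_i\cap D_i$ by Lemma 4(i). Hence $H\subseteq\Phi_i(K)$. $\blacksquare$

Algorithms 1 and 2 of [3] compute exactly (2). They attach the counter $\max(d_i-1,0)$ to a generator for $K_i$ and omit the transitions that would raise it to $N_i$. The resulting generator marks $K_i\cap D_i$. They then trim it, mark all remaining states, and intersect its language with $K$.

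**Remark 1.** The formula stated in [3, Section 4.2] omits the effect of trimming. Let $\Sigma^{\le k}$ be the set of strings of length at most $k$. We have $d_i(s)\le N_i$ exactly when $s\in\Sigma^{\le N_i-1}\cup K_i\Sigma^{\le N_i}$, so that formula reads $K\cap\overline{K_i}\cap D_i$ in our notation. It agrees with (2) when $K_i=K$, but can fail otherwise.

For example, take the plant $0\xrightarrow{a}1\xrightarrow{a}2$ with initial state 0, classes $Q_{m,1}=\{2\}$ and $Q_{m,2}=\{0\}$, bound $N_1=1$, and $K=\{\epsilon,aa\}$. Then $D_1=\{\epsilon\}$, and the formula gives $\{\epsilon\}$, which is not 1-completable. Equation (2) gives $\emptyset$. The main result of [3] is unaffected, as the next section shows.

## 5 The Maximally Permissive Supervisor and Its Computation

### 5.1 Synthesis by State Deletion

For $s\in L(\mathbf G)\cap L(\mathbf K)$, record the two current states and all the counters:
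$$z(s)=\big(\delta(q_0,s),\ \xi(x_0,s),\ d_1(s),\dots,d_r(s)\big).$$
By (1), $z(s\sigma)=\zeta(z(s),\sigma)$. Here $\zeta((q,x,d),\sigma)=(q',x',d')$ is defined when $q'=\delta(q,\sigma)$ and $x'=\xi(x,\sigma)$ are defined, and
$$d_i'=\begin{cases}0,&(q',x')\in Q_{m,i}\times X_m,\\ d_i+1,&\text{otherwise.}\end{cases}$$

Let $Z$ be the set of tuples $(q,x,d)$ such that, for each $i$, we have $d_i=0$ if $(q,x)\in Q_{m,i}\times X_m$ and $d_i\in\{1,\dots,N_i\}$ otherwise. Then $z(s)\in Z$ exactly when $d_i(s)\le N_i$ for all $i$, and
$$|Z|\le n:=|Q|\,|X|\prod_{i\in\mathcal I}N_i.$$

For $W\subseteq Z$, define the closed language
$$L_W=\{s\in L(\mathbf G)\cap L(\mathbf K)\mid(\forall s'\le s)\ z(s')\in W\}.$$
Call a state $z=(q,x,d)\in W$ *bad in $W$* if one of the following holds, where an undefined value of $\zeta$ counts as lying outside $W$.

- **(B1)** Some $\sigma\in\Sigma_{uc}$ has $\delta(q,\sigma)!$ and $\zeta(z,\sigma)\notin W$.
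- **(B2)** Some $d_i$ is positive, and $\zeta(z,\sigma)\notin W$ for all $\sigma\in\Sigma$.

> **Algorithm A.**
>
> **Input:** $\mathbf G$, $\mathbf K$ and $\{(Q_{m,i},N_i)\mid i\in\mathcal I\}$.
>
> **Output:** A generator $\mathbf{QSUP}$.
>
> **Step 1.** Set $W=Z$.
>
> **Step 2.** While some state is bad in $W$, delete one such state from $W$.
>
> **Step 3.** If $z(\epsilon)\notin W$, output the empty generator. Otherwise, restrict $\zeta$ to $W$ and output the part reachable from $z(\epsilon)$. Its marker states are those with $x\in X_m$, and its $i$-th class consists of those with $d_i=0$.

For the final set $W$, the output has $L(\mathbf{QSUP})=L_W$ and $L_m(\mathbf{QSUP})=K\cap L_W$. We can now state the main theorem.

**Theorem 6.** *Let $\mathbf G$ be a finite deterministic plant, let $K\subseteq L_m(\mathbf G)$ be given by a finite deterministic generator $\mathbf K$, and let $r\ge1$ classes $Q_{m,i}\subseteq Q_m$ have positive integer bounds $N_i$. Put $S=L_m(\mathbf{QSUP})$.*

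*(i) $S$ is the largest controllable and quantitatively completable sublanguage of $K$. In the notation of [3], $S=\sup\mathcal{CQC}(K,\{(Q_{m,i},N_i)\mid i\in\mathcal I\})$.*

*(ii) The QNSCP is solvable if and only if $S\ne\emptyset$. In that case it has a solution with marked behavior $S$, implemented by the quantitatively nonblocking generator $\mathbf{QSUP}$.*

*(iii) $\mathbf{QSUP}$ has at most $n$ states, and Algorithm A can be carried out in $O(r|\Sigma|n)$ unit-cost operations.*

*Proof:* (i) Step 2 ends after at most $n$ deletions, leaving a set $W$ with no bad state. For any such set, $L_W$ is $i$-timely for every $i$: condition (a) holds because $W\subseteq Z$, and (b) holds because no state satisfies (B2). By Lemma 4(ii), $K\cap L_W$ is quantitatively completable and has closure $L_W$. It is controllable because no state satisfies (B1).

Now let $H\subseteq K$ be controllable and quantitatively completable. We claim that
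$$z(\overline H)\subseteq W\tag{3}$$
throughout Step 2. By Lemma 4(i), $\overline H$ is $i$-timely for all $i$, so (a) gives (3) at the start. While (3) holds, no state $z(s)$ with $s\in\overline H$ is bad: controllability excludes (B1), and (b) excludes (B2). Thus every deletion preserves (3). At the end $\overline H\subseteq L_W$, and so $H\subseteq S$.

(ii) Let $V'$ be quantitatively nonblocking, and put $H=L_m(V'/\mathbf G)$. Then $H$ is quantitatively completable. It is nonempty and controllable because $\overline H=L(V'/\mathbf G)$. By (i), $\emptyset\ne H\subseteq S$.

It remains to realize $S$ when $S\ne\emptyset$. As in [1], set
$$V(s)=\Sigma_{uc}\cup\{\sigma\in\Sigma\mid s\sigma\in\overline S\}.$$
For $s\in\overline S$ and $s\sigma\in L(\mathbf G)$, controllability gives $\sigma\in V(s)$ if and only if $s\sigma\in\overline S$. Induction on length yields $L(V/\mathbf G)=\overline S=L_W$, and hence $L_m(V/\mathbf G)=K\cap L_W=S$. So $V$ solves the QNSCP and has the same two languages as $\mathbf{QSUP}$. The paths of $\mathbf{QSUP}$ from a reachable state $z(s)$, $s\in L_W$, to a first arrival in class $i$ are labeled exactly by $M_{S,i}(s)$. Thus $\mathbf{QSUP}$ is quantitatively nonblocking.

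(iii) Tabulate the at most $|\Sigma|n$ transitions within $Z$, with lists of incoming transitions, in $O(r|\Sigma|n)$ operations. For each state, store the number of its transitions into $W$. Put the initially bad states in a queue. A bad state stays bad as $W$ shrinks.

When a queued state is deleted, scan its incoming transitions and decrement the stored number at each source. Queue that source, unless it has been queued before, if the event is uncontrollable, or if the number has become zero and the source has some $d_i>0$. These are the only ways to become bad. Each transition is scanned at most once, and Step 3 is one graph search. $\blacksquare$

Theorem 6 contains two further results of [3]. Taking $\Sigma_{uc}=\emptyset$ gives the existence and computation of the supremal quantitatively completable sublanguage. Also, a nonempty $K$ is itself the marked behavior of a quantitatively nonblocking control exactly when $S=K$, that is, when $K$ is controllable and quantitatively completable.

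**Remark 2.** The time bound in [3] is $O((|\Sigma|n)^2)$. For a partition we have $r\le|Q|\le n$, so the bound in (iii) is never larger, and it is linear in $|\Sigma|n$ for fixed $r$. Both bounds involve $\prod_iN_i$, which can be exponential in the number of classes.

**Example 2 (Continuing Example 1).** Take $\mathbf K=\mathbf G$, $Q_{m,1}=\{0\}$, $Q_{m,2}=\{1\}$, $N_1=3$ and $N_2=2$. Write states as $(q;d_1,d_2)$. The states reachable within $Z$ are
$$(0;0,1),\quad(1;1,0),\quad(2;2,1),\quad(0;0,2),\quad(3;3,2).$$
The only successor of $(3;3,2)$ is $(0;0,3)\notin Z$, so $(3;3,2)$ is deleted by (B2). Then $(2;2,1)$ is deleted by (B1), because of $u$. The other three states survive, but $(0;0,2)$ is no longer reachable. Hence $S=(ab)^*\cup(ab)^*a$, and the supervisor disables $c$. $\diamond$

### 5.2 Correctness of the Original Iteration

The final theorem of [3] asserts that a particular iteration computes $S$. To state that iteration we use the classical fact that every regular $H\subseteq L_m(\mathbf G)$ has a largest controllable sublanguage $\sup\mathcal C(H)$, which is regular and computable [2]. Proposition 5, applied with $H$ in place of $K$, likewise gives the largest $i$-completable sublanguage $\Phi_i(H)$. Algorithm 4 of [3] computes
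$$K^1=K,\qquad K^{j+1}=\sup\mathcal C\big(\Phi_r(\cdots\Phi_1(K^j)\cdots)\big),\tag{4}$$
and stops when $K^{j+1}=K^j$.

**Corollary 7.** *Under the assumptions of Theorem 6, iteration (4) stops within $n+2$ rounds and returns $S$.*

*Proof:* Each operator in (4) shrinks its argument. By Theorem 6(i), it also preserves the property of containing $S$. Hence $S\subseteq K^{j+1}\subseteq K^j$.

Put $W^j=z(\overline{K^j})$. For each $i$, an $i$-completable language lies between $K^{j+1}$ and $K^j$, namely the output of $\Phi_i$ in round $j$. Its closure is $i$-timely by Lemma 4(i). Condition (a) therefore gives $Z\supseteq W^2\supseteq W^3\supseteq\cdots$, so $W^{j+1}=W^j$ for some $j$ with $2\le j\le n+2$.

Fix this $j$. Every state of $W^j$ is $z(s)$ for some $s\in\overline{K^{j+1}}$. Controllability of $K^{j+1}$ excludes (B1) for this state. If some $d_i(s)>0$, condition (b) for the intermediate $i$-completable language gives an extension $s\sigma\in\overline{K^j}$, which excludes (B2). So no state is bad in $W^j$.

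By the first paragraph of the proof of Theorem 6, $K\cap L_{W^j}$ is controllable and quantitatively completable. Thus $K^j\subseteq K\cap L_{W^j}\subseteq S$, and $K^j=K^{j+1}=S$. If the stopping test succeeds earlier, the sequence is constant from that round on, so the output is again $S$. $\blacksquare$

With $\Sigma_{uc}=\emptyset$, the operator $\sup\mathcal C$ is the identity. The corollary then covers Algorithm 3 of [3], with the stopping test $K^{j+1}=K^j$ used in its correctness proof.

## 6 Conclusion and Future Work

For finite deterministic plants and regular specifications, quantitative completability amounts to bounded counters together with the absence of dead ends while a task is pending. Existence, computation and maximal permissiveness of the supremal solution then follow from one deletion loop and its invariant.

Lemma 4(ii) uses the fact that every event raises the counter of each task that remains pending. In the timed setting of [5], only clock ticks are counted, and controllability involves event forcing. We have not treated that setting, and adapting the argument to it is a natural next step.
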